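\documentclass[a4paper,11pt]{article}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{parskip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Covariance estimation via an unknown directed acyclic graph:
minimax rates up to logarithmic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how accurately the covariance matrix
of a $p$-dimensional Gaussian distribution can be estimated if it is Markov to
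an unknown directed acyclic graph (DAG). We assume that the degrees, the
variances and the inverse of the smallest eigenvalue are bounded by
sufficiently large constants, that the largest eigenvalue is at most
$\kappa\le p$, and that $n\gtrsim\min(\kappa^2,p)\log(np)$. Neither an ordering
of the variables nor faithfulness is assumed. The minimax squared Frobenius
error is $p\min(\kappa^{3/2},p)/n$. It is $p\kappa/n$ if the DAG is given, and
$p\min(\kappa^2,p)/n$ if only the concentration matrix is sparse. For the
squared Wasserstein distance and $\kappa=p$, the three rates are $p^{4/3}/n$,
$p/n$ and $p^{3/2}/n$. Thus an unknown DAG can be worth a polynomial factor more
than a known undirected graph. The upper bound rests on an entropy bound for
marginals of DAG models. The estimator which attains it uses exhaustive search.
\end{abstract}

\section{Introduction}

Graphical models are a common way to regularize a covariance matrix $\Sigma$
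whose dimension $p$ is large. They restrict the concentration matrix
$\Sigma^{-1}$, and most of their theory concerns $\Sigma^{-1}$, the graph or the
Kullback--Leibler loss. Often, however, the object of interest is $\Sigma$
itself. The distinction does not affect rates if all eigenvalues of $\Sigma$ are
of order one. But a sparse graph can carry correlation over long distances, and
then the largest eigenvalue $\kappa$ grows with $p$ although all variances stay
bounded. Small local errors may then add up to a large error in $\Sigma$.

Two kinds of graphs are in use. The Glasso and related methods
\cite{FHT08,RBLZ08} assume a sparse undirected graph, that is, a sparse
$\Sigma^{-1}$; minimax rates for the density are given in \cite{DMR20}. Other
methods assume a sparse directed acyclic graph (DAG), that is, a sparse Cholesky
factor of $\Sigma^{-1}$. Rates are available for a known DAG \cite{BCGGW22} and
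for a known ordering of the variables \cite{Ver10}. For an unknown DAG,
R\"utimann and B\"uhlmann \cite{RB09} proposed the PC-DAG estimator, which fits
a DAG selected by the PC-algorithm \cite{SGS00,KB07}. They impose no bound on
$\kappa$ and prove entrywise consistency for $\Sigma^{-1}$ under strong
faithfulness, a condition which turned out to be restrictive \cite{URBY13}. For
$\Sigma$ itself, and for the comparison with the Glasso, their evidence is
numerical. Later work replaced strong faithfulness by beta-min or
identifiability conditions \cite{vdGB13,RU18,SKLP26}, with the graph or its edge
weights as the target.

We ask how much a DAG is worth for estimating $\Sigma$. Suppose that the
degrees, the variances and $\|\Sigma^{-1}\|$ are bounded by sufficiently large
constants, that $\|\Sigma\|\le\kappa$ with $2\le\kappa\le p$, and that the
sample size satisfies $n\ge C\min(\kappa^2,p)\log(np)$. This allows $p\gg n$. We
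prove that the minimax risks are those of Table \ref{tab}, up to powers of
$\log(np)$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
Model & squared Frobenius norm & squared Wasserstein distance\\\hline
known DAG & $p\kappa/n$ & $p/n$\\\hline
unknown DAG & $p\min(\kappa^{3/2},p)/n$ & $p\min(\kappa^{1/2},p^{1/3})/n$\\\hline
undirected graph & $p\min(\kappa^{2},p)/n$ & $p\min(\kappa,p^{1/2})/n$\\\hline
\end{tabular}
\caption{Minimax risks for $\Sigma$ up to logarithmic factors, see Theorem
\ref{thm:minimax}.}
\label{tab}
\end{table}

All three models have of order $p$ parameters, and their rates agree when
$\kappa$ is bounded. For growing $\kappa$ they separate in two ways. First,
directed sparsity is stronger than undirected sparsity by a polynomial factor,
even if the undirected graph is known and the DAG is not. Second, not knowing
the DAG costs a polynomial factor, instead of the logarithm familiar from model
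selection. Knowing the ordering does not reduce this cost beyond logarithms.

Our main contribution is the second row, and in particular its upper bound.
Without faithfulness, DAGs with unrelated orderings may fit the data equally
well, so one cannot compare their regressions node by node. We show instead
that, given a pilot estimate, every low-dimensional marginal is approximately
determined by a small sample of the regressions of the true DAG. The sampling
device is Maurey's empirical method \cite{Pis81}, in the form used for matrix
products in \cite{DKM06}. For $n\ge Cp$ the upper bound needs only a bound on the
number of parents. The lower bound uses the sparse mixtures known from the
estimation of linear functionals \cite{CL04,CCT17}. Our estimator takes
exponential time and serves to establish the rate.

Section \ref{sec:models} fixes the terminology. Section \ref{sec:method}
describes the estimator and Section \ref{sec:rates} contains the rates. The
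least favorable DAG and non-DAG models are constructed in Section
\ref{sec:lower}. The lemmas are proved in the Appendix.

\section{Graphical models and loss functions}\label{sec:models}

\subsection{Graphs and Cholesky factors}

The data are $X^{(1)},\dots,X^{(n)}$ i.i.d.\ $\cN_p(0,\Sigma)$, with $\Sigma$
positive definite and $p\ge2$. In a DAG $G$ on $\{1,\dots,p\}$, the set of
\emph{parents} of $i$ is $pa(i)$, and the \emph{degree} of $i$ is its number of
parents and children. We call $\Sigma$ \emph{Markov} to $G$ if
\[
X_i=\sum_{j\in pa(i)}\beta_{ij}X_j+\sigma_i\xi_i,\qquad
\xi_1,\dots,\xi_p\ \text{i.i.d.}\ \cN(0,1).
\]
We write this system as $AX=\xi$. Then $\Sigma^{-1}=A^TA$, and the $i$th row of
$A$ is supported on $pa(i)\cup\{i\}$. If all degrees are at most $q$, each row of
$\Sigma^{-1}$ has at most $q^2$ non-zero off-diagonal entries. The distribution
is \emph{faithful} to $G$ if it has no conditional independences besides those
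implied by $G$.

\subsection{Loss functions}

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ and
$\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\preceq$
for the semi-definite order, and $[M]_k$ for the leading $k\times k$ block of
$M$. The quadratic Wasserstein distance between $\cN(0,\Sigma)$ and
$\cN(0,\Sigma')$ is
\begin{equation}\label{wass}
d_W(\Sigma,\Sigma')=\min\{\|L-L'\|_F:\ LL^T=\Sigma,\ L'L'^T=\Sigma'\},
\end{equation}
see \cite{BJL19}. Since $\Sigma-\Sigma'=L(L-L')^T+(L-L')L'^T$, we have
\begin{equation}\label{FW}
\|\Sigma-\Sigma'\|_F\le(\|\Sigma\|^{1/2}+\|\Sigma'\|^{1/2})\,d_W(\Sigma,\Sigma').
\end{equation}
Throughout, $\ell=\log(np)$. The positive constants $c,C$ may change from line
to line. They are absolute unless stated otherwise.

\section{Covariance estimation based on DAGs}\label{sec:method}

\subsection{Estimation from a given DAG}

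If $G$ is given, we regress each variable on its parents. This gives $\hat A$
and the maximum likelihood estimator $\hat\Sigma_G=(\hat A^T\hat A)^{-1}$. As in
\cite{RB09}, it may be computed from the centered sample covariance matrix. The
regression errors are martingale differences along the DAG, so they do not add
up coherently. This fails for a selected graph, because many weak edges can be
missed and all of them can have the same sign.

\subsection{Marginals of an unknown DAG model}

Suppose that the rows of $A$ have at most $q+1$ non-zero entries, and let $TT^T$
be a pilot estimate of $\Sigma$. The whitened vector $T^{-1}X$ has covariance
matrix
\begin{equation}\label{white}
\Gamma=T^{-1}\Sigma T^{-T}=(UU^T)^{-1},\qquad U=T^TA^T.
\end{equation}
Each column of $U$ lies in one of the known subspaces $T^T\R^B$, where
$B\subseteq\{1,\dots,p\}$ and $|B|\le q+1$. In each of them we take an
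$(np)^{-2}$-net of the ball of radius $2$, and we call the union of these nets
the set of \emph{atoms} $\cA(T)$. By the usual volume bound we can arrange that
\begin{equation}\label{atoms}
\log|\cA(T)|\le Cq\ell,
\end{equation}
whatever the condition number of $T$.

It takes $p$ atoms to describe $\Gamma$. The next lemma says that far fewer are
needed for a block of $\Gamma$, and that the error is small if the pilot is good.

\begin{lemma}\label{lem:entropy}
Let $\cA\subset\R^p$ be finite, $J>0$, $1\le k\le p$, and let $t\ge\max(k,32J)$ be
an integer. There is a set $\cM(\cA,J,k,t)$ of symmetric $k\times k$ matrices of
norm at most $2$, with
\[
\log|\cM(\cA,J,k,t)|\le Ct\log(2t)\log(2p|\cA|),
\]
which has the following property. If $U$ is a $p\times p$ matrix with columns in
$\cA$, $\|UU^T-I\|\le1/4$ and $\|UU^T-I\|_F^2\le J$, then
\[
\min_{M\in\cM(\cA,J,k,t)}\big\|[(UU^T)^{-1}]_k-M\big\|_F^2\le\frac{CkJ}{t}.
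\]
\end{lemma}

A proof is given in Appendix \ref{app:entropy}. It uses that $U$ is
\emph{square}: a DAG has exactly one regression per variable. Therefore
$U^TU-I$ is as small as $UU^T-I$, and each of its entries depends on two atoms
only. A general sparse concentration matrix need not have a sparse square
factor.

\subsection{The estimator}

We split the sample into three parts of size $\lfloor n/3\rfloor$, with
uncentered sample covariance matrices $S_1,S_2,S_3$. The first part gives a crude
estimate $\Sigma_0$, of which we only need
\begin{equation}\label{crude}
\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|\le1/40 .
\end{equation}
If $n\ge C_1p$, with $C_1$ a large absolute constant, we take $\Sigma_0=S_1$. The
choice for smaller $n$ is given in the proof of Theorem \ref{thm:minimax}. The
second part gives the pilot. The third part corrects the pilot on its leading
eigenspaces, where errors are most expensive.

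Let $\cK$ consist of $p$ and the numbers $1,2,4,\dots$ below $p$. With a large
absolute constant $C_2$, put
\[
J=\frac{C_2qp\ell}{n},\qquad
t_k=\big\lceil\sqrt{kp}+32J\big\rceil,\qquad
\rho_k=\min\Big(k^2,\ q\sqrt{kp}+\frac{q^2p}{n}\Big).
\]
The estimator is defined in Algorithm \ref{alg}. There, ``nearest'' refers to
the Frobenius norm, and all choices are made measurably.

\begin{algorithm}[h]
\caption{Covariance estimation for an unknown DAG}\label{alg}
\KwIn{$\Sigma_0$, $S_2$, $S_3$, bound $q$ on the number of parents}
\KwOut{estimate $\hat\Sigma$}
Put $T_0=\Sigma_0^{1/2}$. List $I$ and all matrices $M=(UU^T)^{-1}$ with
$\|M-I\|\le1/20$, where $U$ is $p\times p$ with columns in $\cA(T_0)$\;
Let $\Gamma_1$ be the listed matrix nearest to $T_0^{-1}S_2T_0^{-1}$\;
Write $T_0\Gamma_1T_0=O\Lambda O^T$, with $O$ orthogonal and
$\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_p)$. Put $T=O\Lambda^{1/2}$ and
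$S=T^{-1}S_3T^{-T}$\;
\ForAll{$k\in\cK$}{
put $\hat M_k=[S]_k$ if $\rho_k=k^2$; otherwise let $\hat M_k$ be the element of
$\cM(\cA(T),J,k,t_k)$ nearest to $[S]_k$\;}
Let $\hat\Gamma$ minimize $\max_{k\in\cK}\|[M]_k-\hat M_k\|_F^2/\rho_k$ over
$\frac12I\preceq M\preceq2I$\;
Return $\hat\Sigma=T\hat\Gamma T^T$\;
\end{algorithm}

\section{Rates of convergence}\label{sec:rates}

All bounds are non-asymptotic. We use the following assumptions in different
combinations.
\begin{itemize}
\item[(A1)] $\Sigma^{-1}=A^TA$ for a $p\times p$ matrix $A$ with at most $q+1$
non-zero entries in each row, where $1\le q<p$.
\item[(A2)] $\Sigma_{ii}\le v$ for all $i$, and
$v^{-1}I\preceq\Sigma\preceq\kappa I$, where $2\le\kappa\le p$.
\item[(A3)] $n\ge C_0\min(\kappa^2,p)\,\ell$, where $C_0\ge C_1$ is a sufficiently
large constant depending on $q$ and $v$.
\end{itemize}
Assumption (A1) holds for every DAG with at most $q$ parents per node. It also
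covers linear structural equ ation models with cycles. For DAGs of bounded degree,
the bounds involving $v$ in (A2) are equivalent, up to constants, to the bounds
(B) and (F) of \cite{RB09} on variances and conditional variances. Indeed, those
bound the entries of $A$ and hence $\|\Sigma^{-1}\|$, and conversely every
conditional variance is at least $1/\|\Sigma^{-1}\|$. They imply
$\|\Sigma\|\le vp$, so $\kappa\le p$ is the full range up to a constant. In the
upper bounds, (A3) mainly serves to make (\ref{crude}) attainable.

Among the matrices satisfying (A2), let $\cD_G$ be those which are Markov to $G$.
Let $\cD$ be the union of the $\cD_G$ over all DAGs with degrees at most $q$. Let
$\cU$ be those whose inverse has at most $q^2$ non-zero off-diagonal entries per
row. Thus $\cD\subseteq\cU$.

The following three lemmas are proved in Appendices \ref{app:blocks} and
\ref{app:known}. The first two use $\Gamma=T^{-1}\Sigma T^{-T}$ with
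$T=O\Lambda^{1/2}$ as in Algorithm \ref{alg}.

\begin{lemma}\label{lem:blocks}
Assume (A1) and $n\ge C\ell$. Condition on a first part of the sample for which
(\ref{crude}) holds. With probability at least $1-(np)^{-2}$, we have
$\frac12I\preceq\Gamma\preceq2I$ and
\[
\|[\hat\Gamma-\Gamma]_k\|_F^2\le C\rho_k\ell^3/n\qquad\text{for all }k\in\cK .
\]
\end{lemma}

\begin{lemma}\label{lem:loss}
If $\frac12I\preceq\Gamma,\hat\Gamma\preceq2I$ and $\hat\Sigma=T\hat\Gamma T^T$,
then
\[
d_W^2(\hat\Sigma,\Sigma)+\frac{\|\hat\Sigma-\Sigma\|_F^2}{\|\Sigma\|}
\le C\ell\,\max_{k\in\cK}\ \min\Big(\|\Sigma\|,\frac{\tr\Sigma}{k}\Big)
\|[\hat\Gamma-\Gamma]_k\|_F^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:known}
Let $\Sigma$ be Markov to a DAG $G$ with at most $q\ge1$ parents per node, and let
$n\ge C(q+\ell)$. There is an event $\Omega$ of probability at least
$1-(np)^{-2}$ with
\[
\E[d_W^2(\hat\Sigma_G,\Sigma)1_\Omega]\le Cq\tr(\Sigma)/n .
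\]
If the degrees are at most $q$ and (A2), (A3) hold, then also
$\|\hat\Sigma_G\|\le4\kappa$ with probability at least $1-(np)^{-2}$.
\end{lemma}

Our first theorem needs no condition on eigenvalues, edge weights or numbers of
children.

\begin{thm}\label{thm:upper}
Assume (A1) and $n\ge C_1p$. With probability at least $1-2(np)^{-2}$, the
estimator of Algorithm \ref{alg} satisfies
\[
d_W^2(\hat\Sigma,\Sigma)+\frac{\|\hat\Sigma-\Sigma\|_F^2}{\|\Sigma\|}
\le\frac{C\ell^4}{n}\min\Big(q\sqrt{p\,\|\Sigma\|\tr\Sigma},\
(q^2p)^{1/3}\tr\Sigma\Big).
\]
\end{thm}

\begin{proof}
For $n\ge C_1p$, the matrix $S_1$ satisfies (\ref{crude}) with probability at
least $1-(np)^{-2}$ \cite[Th.~4.6.1]{Ver18}. Since $q^2p/n\le q^2$ and
$\min(k^2,q^2)\le qk\le q\sqrt{kp}$, we have $\rho_k\le2\min(k^2,q\sqrt{kp})$.
Moreover,
\begin{equation}\label{balance}
\min\Big(\|\Sigma\|,\frac{\tr\Sigma}{k}\Big)\sqrt{kp}\le\sqrt{p\|\Sigma\|\tr\Sigma},
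\qquad
\frac{\min(k^2,q\sqrt{kp})}{k}\le(q^2p)^{1/3}.
\end{equation}
Now apply Lemmas \ref{lem:blocks} and \ref{lem:loss}.
\end{proof}

For a class $\mathcal P$, define
\[
R_F(\mathcal P)=\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal P}
\E\|\hat\Sigma-\Sigma\|_F^2,\qquad
R_W(\mathcal P)=\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal P}
\E\,d_W^2(\hat\Sigma,\Sigma),
\]
where the infima run over all positive semi-definite estimators. We write
$a\approx b$ if $c\,\ell^{-2}b\le a\le C\ell^4b$, with $c,C$ depending only on $q$
and $v$. The following is our main result.

\begin{thm}\label{thm:minimax}
Fix $q\ge8$ and $v\ge9$, let $2\le\kappa\le p$ and assume (A3). Put
$\mu=\min(\kappa,p^{2/3})$ and $\nu=\min(\kappa,p^{1/2})$. Then, with $G$ ranging
over the DAGs with degrees at most $q$,
\begin{align*}
\max_GR_F(\cD_G)&\approx p\kappa/n,&\max_GR_W(\cD_G)&\approx p/n,\\
R_F(\cD)&\approx p\mu^{3/2}/n,&R_W(\cD)&\approx p\mu^{1/2}/n,\\
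R_F(\cU)&\approx p\nu^2/n,&R_W(\cU)&\approx p\nu/n .
\end{align*}
The lower bounds for $\cD$ hold already for faithful distributions with a known
ordering. Those for $\cU$ hold already for one known undirected graph.
\end{thm}

\begin{proof}
The lower bounds are proved in Section \ref{sec:lower}. Here constants may depend
on $q$ and $v$. We can replace an estimate by the matrix satisfying (A2) which is
nearest in the distance under consideration. This at most doubles the distance to
$\Sigma$ and bounds its square by $Cp^2$. Events of probability $C(np)^{-2}$ can
therefore be ignored. The sample covariance matrix has Frobenius risk at most
$Cp^2/n$, which settles $R_F(\cD)$ for $\kappa>p^{2/3}$ and $R_F(\cU)$ for
$\kappa>p^{1/2}$.

\emph{Known DAG.} Combine Lemma \ref{lem:known} with (\ref{FW}).

\emph{Unknown DAG.} If $n\ge C_1p$, use Theorem \ref{thm:upper} with
$\tr\Sigma\le vp$, replacing $q$ by $p-1$ if necessary. If $n<C_1p$, then (A3)
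forces $\kappa^2\le p$ and $n\ge C_0\kappa^2\ell$. Let $\Sigma_0\in\cU$ be nearest
to $S_1$ in the entrywise maximum norm. With probability at least $1-(np)^{-2}$,
all entries of $\Sigma_0-\Sigma$ are at most $C\sqrt{\ell/n}$ in absolute value.
The matrices $\Sigma^{-1}$ and $\Sigma_0^{-1}$ have bounded entries and a bounded
number of non-zero entries per row. Hence the entries of
\[
\Sigma_0^{-1}-\Sigma^{-1}=\Sigma_0^{-1}(\Sigma-\Sigma_0)\Sigma^{-1}
\]
are at most $C\sqrt{\ell/n}$, and by sparsity so is its norm. It follows that
$\|\Sigma^{1/2}\Sigma_0^{-1}\Sigma^{1/2}-I\|\le C\kappa\sqrt{\ell/n}$, which gives
(\ref{crude}). Now Lemmas \ref{lem:blocks} and \ref{lem:loss} apply. The first
inequality in (\ref{balance}) and $\kappa q^2p/n\le q^2p$ yield the claim.

\emph{Undirected graph.} Both choices of $\Sigma_0$ work for every
$\Sigma\in\cU$. Choosing the support and rounding the entries of $\Sigma^{-1}$
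shows that $\cU$ has an $(np)^{-2}$-net in Frobenius norm with at most
$e^{Cp\ell}$ elements. In line 1 of Algorithm \ref{alg}, use this net, whitened by
$T_0$, in place of the matrices $(UU^T)^{-1}$. The first step in the proof of
Lemma \ref{lem:blocks} gives $\frac12I\preceq\Gamma\preceq2I$ and
$\|\Gamma-I\|_F^2\le Cp\ell/n$. Put $\rho_k=\min(k^2,p)$, with $\hat M_k=[S]_k$ if
$k^2\le p$ and $\hat M_k=I$ otherwise. As in that proof,
$\|[\hat\Gamma-\Gamma]_k\|_F^2\le C\rho_k\ell/n$. Lemma \ref{lem:loss} and
$\min(\kappa,p/k)\rho_k\le p\nu$ complete the argument.
\end{proof}

These results also locate the PC-DAG estimator. Under assumptions (A)--(E) of
\cite{RB09}, and with the tuning parameter chosen there, the PC-algorithm finds
the true equivalence class with probability tending to one \cite[Th.~2]{KB07}.
Equivalent DAGs have the same maximum likelihood estimator. For bounded degrees,
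Lemma \ref{lem:known} thus shows that PC-DAG has squared Wasserstein error
$O_P(p/n)$ and, under (A2) and (A3), squared Frobenius error $O_P(p\kappa/n)$. If
strong faithfulness is weakened to faithfulness and $\kappa$ grows like a power of
$n$, then by Theorem \ref{thm:minimax} no estimator has risks of these orders.

\section{Least favorable models}\label{sec:lower}

We prove the lower bounds of Theorem \ref{thm:minimax}. If $\kappa$ is bounded by
a constant, all six rates are of order $p/n$. They then follow from Assouad's
lemma \cite[Th.~2.12]{Tsy09} for diagonal matrices with entries $1$ or
$1+c/\sqrt n$, together with (\ref{FW}) as below. So we may assume that $\kappa$,
and hence $p$, exceeds a large constant.

\subsection{A building block}

Let $m=4^h$ with $h\ge1$, and index $\R^m$ by the words of length $h$ over four
letters. Put $P_{xy}=1/4$ if $y$ arises from $x$ by deleting the first letter and
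appending any letter, and $P_{xy}=0$ otherwise. Then $P$ is doubly stochastic, and
each row of $P^j$ is uniform on $4^{\min(j,h)}$ words. An \emph{amplifier} is the
DAG model
\[
Y_0=\xi_0,\qquad Y_j=\sqrt2\,PY_{j-1}+\xi_j\quad(j=1,\dots,2h),
\]
with independent $\xi_j\sim\cN_m(0,I)$. It is a Gaussian relative of the
broadcasting networks in \cite{MMP20}. We call the coordinates of $Y_0$
\emph{inputs} and those of $Y_{2h}$ \emph{outputs}. They have degree $4$, and the
other nodes have degree $8$.

Every variance is at most $\sum_{j=0}^{2h}2^j4^{-\min(j,h)}\le4$. The matrix $A$ of
the amplifier satisfies $\|A\|\le1+\sqrt2$ and
$\|A^{-1}\|\le\sum_{j=0}^{2h}2^{j/2}\le4\sqrt m$. All entries of $(\sqrt2P)^{2h}$
equal $m^{-1/2}$, so every input acts on every output with coefficient $m^{-1/2}$.
The covariance of any output with the average of all outputs is
$\gamma=m^{-1}\sum_{j=0}^{2h}2^j\in[1,2]$.

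Let $m_0$ equal $\min(\kappa,p/\log p)$ for a known DAG, $\mu$ for an unknown DAG
and $\nu$ for an undirected graph. Let $m$ be the largest power of $4$ below
$cm_0$, with $c\le1/64$ small. Take
\[
k=\Big\lfloor\frac{p}{2m(2h+1)}\Big\rfloor\ge\max\Big(1,\frac{c\,p}{m\log p}\Big)
\]
\emph{source} amplifiers and $k$ \emph{target} amplifiers, all independent, and let
the remaining variables be independent standard normal. Denote the matrices of
this base model by $A_*$ and $\Sigma_*$. The $p\times2k$ matrix $Q$ has as columns
the indicators of the $2k$ output layers, divided by $\sqrt m$.

Fix a $d$-regular bipartite graph between sources and targets, with $1\le d\le k$
chosen below. We call its $kd$ edges \emph{links}. Put $\theta=c_0/\sqrt n$ with
$c_0$ a small constant. For each $\omega\in\{0,1\}^{kd}$ we will define a possibly
random member $\Sigma_\omega$ of the class, such that:
\begin{itemize}
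\item[(i)] $\|\Sigma_\omega\|\le64m$;
\item[(ii)] $Q^T\Sigma_\omega Q$ is not random, and
$\|Q^T(\Sigma_\omega-\Sigma_{\omega'})Q\|_F^2\ge
cm^2\theta^2\|\omega-\omega'\|_1$;
\item[(iii)] if $\|\omega-\omega'\|_1=1$, the two laws of the sample, averaged
over the randomness in the matrices, are within total variation $1/2$.
\end{itemize}
Assouad's lemma then gives the first of the bounds
\begin{equation}\label{assouad}
R_F\ge c\,m^2kd/n,\qquad R_W\ge c\,mkd/n .
\end{equation}
For the second, replace the estimate by the $d_W$-nearest matrix of norm at most
$64m$, and use (i) and (\ref{FW}).

\subsection{DAG models}

We add a matching of edges from source outputs to target inputs, with weights at
most $\theta$. Then $A=A_*-B$ with $\|B\|\le\theta$ and $BA_*^{-1}B=0$, so
$A^{-1}=A_*^{-1}(I+BA_*^{-1})$. Since $n\ge m$, we have $\|BA_*^{-1}\|\le4c_0$. For
small $c_0$ this gives $\Sigma\preceq2\Sigma_*$ and $\|A\|<3$. Hence (A2) and (i)
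hold with room to spare. The degrees are at most $8$, and all these DAGs share one
ordering. Faithfulness fails only on a null set of parameters
\cite[Th.~3.2]{SGS00}. As our families are finite, an arbitrarily small
perturbation makes all members faithful and preserves (\ref{assouad}).

\emph{Known DAG.} Take $d=1$. For each link $e$, join the $m$ outputs of its source
to the $m$ inputs of its target by a fixed matching with weights
$\omega_e\theta/\sqrt m$. The corresponding entry of $Q^T\Sigma_\omega Q$ is
$\omega_em\theta\gamma$, which gives (ii). Changing one bit costs Kullback--Leibler
divergence at most $2n\theta^2=2c_0^2$, which gives (iii). Since
$m\ge c\kappa/\log p$, the bounds follow from (\ref{assouad}).

\emph{Unknown DAG.} Take $d=\min(k,\sqrt m)$ and $s=\sqrt m/2$. Reserve for each
link $e$ a set $O_e$ of $s$ outputs of its source. These sets can be disjoint,
because $ds\le m/2$. Independently for each target, draw a uniform injection
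$\phi$ from the union of its $d$ sets $O_e$ into its inputs. For $y\in O_e$, give
the edge $y\to\phi(y)$ the weight $\omega_e\theta$.

All inputs act equally on the outputs, so $Q^T\Sigma_\omega Q$ does not depend on
the injections. Its entry for the link $e$ is
$m\cdot\omega_e\theta s\gamma/\sqrt m=\omega_em\theta\gamma/2$. This gives (ii).

For (iii), fix $e$. Condition on the injections outside $O_e$, which leave at least
$m/2$ inputs of its target free. Condition also on the data of all source nodes,
whose law does not depend on $\omega$ or $\phi$. Let $x_y\in\R^n$ be the data at
node $y$. Since $n\ge C_0\ell$, we have $\max_{y\in O_e}\|x_y\|^2\le8n$ with
probability at least $0.9$. The remaining data are equivalent to their residuals
computed as if $\omega_e=0$. For $\omega_e=0$ these are standard normal. For
$\omega_e=1$ the residual at $\phi(y)$ is shifted by $\theta x_y$, for $y\in O_e$.
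Let $\phi'$ be a conditionally independent copy of $\phi$. The
$\chi^2$-divergence of the second law from the first satisfies
\begin{align*}
1+\chi^2&=\E\exp\Big(\theta^2\sum_{y,y'\in O_e:\ \phi(y)=\phi'(y')}x_y^Tx_{y'}\Big)
\le\E\exp\big(8c_0^2\,|\phi(O_e)\cap\phi'(O_e)|\big)\\
&\le\Big(1+\frac{2s}{m}(e^{8c_0^2}-1)\Big)^s
\le\exp\Big(\frac{e^{8c_0^2}-1}{2}\Big).
\end{align*}
The second inequality compares sampling without and with replacement
\cite[Th.~4]{Hoe63}. For small $c_0$, (iii) follows. Finally, $m\le p^{2/3}$
implies $d\ge c\sqrt m/\log p$. So (\ref{assouad}) gives
$R_F(\cD)\ge cp\mu^{3/2}/(n\ell^2)$ and $R_W(\cD)\ge cp\mu^{1/2}/(n\ell^2)$.

\subsection{Non-DAG models}

Take $d=\min(k,m)$. For each link $e$, reserve one output of its source and one of
its target, all distinct. Let $\Delta_\omega$ be the symmetric matrix with entry
$\omega_e\theta$ at this pair and zeros elsewhere, and put
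$\Sigma_\omega^{-1}=\Sigma_*^{-1}+\Delta_\omega$. These matrices are supported on
one graph, whose degrees are at most $8+4\cdot3+1\le q^2$.

Write $H_\omega=\Sigma_*^{1/2}\Delta_\omega\Sigma_*^{1/2}$. By (A3), $n\ge m^2$, so
$\|H_\omega\|\le16m\theta\le16c_0$. For small $c_0$ we obtain
$\Sigma_\omega\preceq2\Sigma_*$ and $\|\Sigma_\omega^{-1}\|\le9$, hence (A2) and
(i). Different links occupy different blocks of $H_\omega$, and the variances in
$\Sigma_*$ are at most $4$. Therefore
\begin{equation}\label{Hdiff}
\|H_\omega-H_{\omega'}\|_F^2\le32\,\theta^2\|\omega-\omega'\|_1 .
\end{equation}
Thus changing one bit costs Kullback--Leibler divergence at most $Cc_0^2$, which
gives (iii). Next,
\[
Q^T(\Sigma_{\omega'}-\Sigma_\omega)Q=Q^T\Sigma_*^{1/2}(I+H_\omega)^{-1}
(H_\omega-H_{\omega'})(I+H_{\omega'})^{-1}\Sigma_*^{1/2}Q .
\]
Without the two inverses, the entry for the link $e$ would be
$(\omega_e-\omega'_e)m\theta\gamma^2$. By (\ref{Hdiff}), the inverses change the
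matrix by at most $Cc_0m\theta\|\omega-\omega'\|_1^{1/2}$ in Frobenius norm. This
gives (ii). Since $m\le\sqrt p$, we have $d\ge cm/\log p$, and (\ref{assouad})
yields the bounds for $\cU$. The proof of Theorem \ref{thm:minimax} is complete.

\section{Summary and discussion}

For bounded degrees, and under (A2) and (A3), we have found the minimax rates for
the covariance matrix in three graphical models, up to logarithms. The exponents of
$\kappa$ in the Frobenius risk are $1$, $3/2$ and $2$, until the risk reaches the
unstructured level $p^2/n$. Section \ref{sec:lower} explains the difference between
the last two. One weak undirected edge can correlate two clusters of $m$ variables.
In our DAG construction the same effect takes about $\sqrt m$ weak edges, so only
$\sqrt m$ such correlations per cluster can be hidden instead of $m$. Lemma
\ref{lem:entropy} shows that no choice of orderings or cancellations does
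substantially better.

The comparison is between model classes. It does not determine the risk of the
Glasso on a particular DAG model. We also leave open whether the rate for $\cD$ can
be attained in polynomial time, what the rates are when (A3) fails, and what they
are in the spectral norm.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:entropy}}\label{app:entropy}

We first record the sampling step, in a form which makes counting easy.

\begin{lemma}\label{lem:maurey}
There is a set of at most $(2p)^{3t}$ diagonal $p\times p$ matrices, each with at
most $t$ non-zero entries, with the following property. For any $Y$ with $p$
columns and any $Z$ with $p$ rows, it contains a matrix $D$ with
\[
\|YDZ-YZ\|_F\le\sqrt{2/t}\ \|Y\|_F\|Z\|_F .
\]
\end{lemma}

\begin{proof}
We may assume $Y\ne0$. Let $y_i$ be the columns of $Y$ and $z_i$ the rows of $Z$.
Put $b_i=\lceil p\|y_i\|^2/\|Y\|_F^2\rceil\le p$ and $b=\sum_ib_i\le2p$. Draw
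$i_1,\dots,i_t$ independently with probabilities $b_i/b$, and let
$D=t^{-1}\sum_j(b/b_{i_j})e_{i_j}e_{i_j}^T$. Then $\E[YDZ]=YZ$ and
\[
\E\|YDZ-YZ\|_F^2\le\frac1t\sum_{i:\,b_i>0}\frac{b}{b_i}\|y_i\|^2\|z_i\|^2
\le\frac2t\|Y\|_F^2\|Z\|_F^2 .
\]
Some realization is at least this good. It is determined by $b$ and the $t$ pairs
$(i_j,b_{i_j})$, for which there are at most $2p\cdot p^{2t}$ possibilities.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Let $V$ consist of the first $k$ rows of $U$, and put $F=I-U^TU$. Then $\|V\|^2\le2$
and $\|V\|_F^2\le2k$. Since $U$ is square, $U^TU$ and $UU^T$ have the same
eigenvalues. Hence $\|F\|\le1/4$ and $\|F\|_F^2\le J$. The identities
$(UU^T)^{-1}=U(I-F)^{-2}U^T$ and $I=U(I-F)^{-1}U^T$ give
\begin{equation}\label{series}
[(UU^T)^{-1}]_k=I+Y_*V^T,\qquad Y_*=\sum_{r\ge1}rVF^r,\qquad
\|Y_*\|_F\le C\sqrt J .
\end{equation}

Put $\delta=\sqrt{kJ/t}$ and $R=\lceil\log_2(2t)\rceil$. Define $Y_0=V$ and
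$Y_r=Y_{r-1}D_rF$ for $1\le r\le R$, where $D_r$ is given by Lemma \ref{lem:maurey}
for the pair $(Y_{r-1},F)$. As $t\ge32J$,
\[
\|Y_r\|_F\le\big(\tfrac14+\sqrt{2J/t}\big)\|Y_{r-1}\|_F\le\tfrac12\|Y_{r-1}\|_F ,
\]
so $\|Y_r\|_F\le2^{-r}\sqrt{2k}$. The errors $\varepsilon_r=\|Y_r-VF^r\|_F$ satisfy
$\varepsilon_0=0$ and
\[
\varepsilon_r\le\tfrac14\varepsilon_{r-1}+\sqrt{2J/t}\,\|Y_{r-1}\|_F
\le\tfrac14\varepsilon_{r-1}+4\cdot2^{-r}\delta .
\]
By induction, $\varepsilon_r\le8\cdot2^{-r}\delta$. The terms with $r>R$ in
(\ref{series}) have total Frobenius norm at most $C2^{-R}\sqrt J\le C\delta$.
Therefore $Y=\sum_{r=1}^RrY_r$ satisfies $\|Y-Y_*\|_F\le C\delta$. Since $t\ge k$,
also $\|Y\|_F\le C\sqrt J$.

Apply Lemma \ref{lem:maurey} once more, to the pair $(Y,V^T)$, and call the
resulting matrix $D_0$. The sampling error is at most
$\sqrt{2/t}\cdot C\sqrt J\sqrt{2k}\le C\delta$. Thus
\[
M=I+YD_0V^T=I+\sum_{r=1}^Rr\,VD_1FD_2F\cdots D_rFD_0V^T
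\]
is within $C\delta$ of $[(UU^T)^{-1}]_k$.

Every index summed over in this formula lies in the support of one of
$D_0,\dots,D_R$. The $i$th column of $V$ is determined by the $i$th column $u_i$ of
$U$, and $F_{ij}=1_{i=j}-u_i^Tu_j$. So $M$ is determined by $D_0,\dots,D_R$ and at
most $t(R+1)$ atoms. As $U$ varies, it takes at most $((2p)^3|\cA|)^{t(R+1)}$
values. Project these values in Frobenius norm onto the symmetric matrices of norm
at most $2$. This convex set contains $[(UU^T)^{-1}]_k$, so the error does not
increase. The projected values, together with $I$, form $\cM(\cA,J,k,t)$.
\end{proof}

\section{Proofs of Lemmas \ref{lem:blocks} and \ref{lem:loss}}\label{app:blocks}

We use a standard bound for selection from a finite list.

\begin{lemma}\label{lem:select}
Let $S$ be the uncentered sample covariance matrix of $n$ independent
$\cN(0,\Gamma)$ vectors, with $\|\Gamma\|\le2$. Let $\cM$ be a finite set of
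symmetric matrices of norm at most $2$, and let $\hat M\in\cM$ be nearest to $S$.
For $x\ge1$, with probability at least $1-2e^{-x}$,
\[
\|\hat M-\Gamma\|_F^2\le C\Big(\min_{M\in\cM}\|M-\Gamma\|_F^2
+\frac{x+\log|\cM|}{n}\Big).
\]
\end{lemma}

\begin{proof}
Let $M_*$ attain the minimum and put $y=(x+\log|\cM|)/n$. By the Hanson--Wright
inequality \cite[Th.~6.2.1]{Ver18} and a union bound, with the stated probability
\[
\langle S-\Gamma,M-M_*\rangle\le C\big(\|M-M_*\|_F\sqrt y+y\big)
\qquad\text{for all }M\in\cM .
\]
Insert this into
$\|\hat M-\Gamma\|_F^2\le\|M_*-\Gamma\|_F^2+2\langle S-\Gamma,\hat M-M_*\rangle$
and solve for $\|\hat M-\Gamma\|_F$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:blocks}]
We apply Lemma \ref{lem:select} with $x=C\ell$ throughout, so that the exceptional
probabilities add up to at most $(np)^{-2}$.

\emph{The pilot.} Put $\Gamma_0=T_0^{-1}\Sigma T_0^{-1}=(U_0U_0^T)^{-1}$, with
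$U_0=T_0A^T$. By (\ref{crude}), the columns of $U_0$ have norm at most $2$. Rounding
them to $\cA(T_0)$ changes $\Gamma_0$ by at most $C\sqrt p\,(np)^{-2}\le1/n$ in
Frobenius norm. The rounded matrix therefore belongs to the list in line 1. By
(\ref{atoms}) that list has at most $e^{Cqp\ell}$ elements, and so
$\|\Gamma_1-\Gamma_0\|_F^2\le Cqp\ell/n$. The matrix $\Gamma^{-1}=T^T\Sigma^{-1}T$
has the same eigenvalues as $\Gamma_0^{-1/2}\Gamma_1\Gamma_0^{-1/2}$. Using
$\|\Gamma_0-I\|\le1/40$ and $\|\Gamma_1-I\|\le1/20$, we find
\begin{equation}\label{pilot}
\|\Gamma^{-1}-I\|\le1/10,\qquad\|\Gamma^{-1}-I\|_F^2\le Cqp\ell/n .
\end{equation}
In particular $\frac12I\preceq\Gamma\preceq2I$.

\emph{The blocks.} Condition on a second part of the sample for which (\ref{pilot})
holds. This fixes $T$ and all the lists in line 5. Round the columns of $U$ in
(\ref{white}) to $\cA(T)$. Again $\Gamma$ changes by at most $1/n$. By
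(\ref{pilot}), the rounded matrix satisfies the hypotheses of Lemma
\ref{lem:entropy} if $C_2$ is large enough. If $\rho_k<k^2$, Lemmas
\ref{lem:entropy} and \ref{lem:select} give
\[
\|\hat M_k-[\Gamma]_k\|_F^2\le C\Big(\frac{kJ}{t_k}+\frac{qt_k\ell^2}{n}\Big)
\le\frac{C\ell^3}{n}\Big(q\sqrt{kp}+\frac{q^2p}{n}\Big)=\frac{C\rho_k\ell^3}{n}.
\]
If $\rho_k=k^2$, the same bound holds because, by Bernstein's inequality, all
entries of $S-\Gamma$ are at most $C\sqrt{\ell/n}$ in absolute value. So $\Gamma$ is
feasible in the minimization defining $\hat\Gamma$, with value at most $C\ell^3/n$.
The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loss}]
Both losses are orthogonally invariant, so assume $O=I$. Put $E=\hat\Gamma-\Gamma$
and $D=\hat\Sigma-\Sigma$, so that $D_{ab}=\sqrt{\lambda_a\lambda_b}\,E_{ab}$. Let
\[
\mathcal L=\sum_{a,b}\lambda_{\max(a,b)}E_{ab}^2 .
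\]
From $\Lambda\preceq2\Sigma$ we get $\lambda_j\le2\min(\|\Sigma\|,\tr\Sigma/j)$.
Hence $\|D\|_F^2\le2\|\Sigma\|\mathcal L$.

The linear map $\mathcal T(Z)=\hat\Sigma^{1/2}Z+Z\Sigma^{1/2}$ on $p\times p$
matrices is self-adjoint and positive definite, and it sends
$\hat\Sigma^{1/2}-\Sigma^{1/2}$ to $D$. Since $\hat\Sigma,\Sigma\succeq\Lambda/2$,
\[
\langle Z,\mathcal T^2Z\rangle
=\langle Z,\hat\Sigma Z+Z\Sigma+2\hat\Sigma^{1/2}Z\Sigma^{1/2}\rangle
\ge\frac12\sum_{a,b}(\lambda_a+\lambda_b)Z_{ab}^2 .
\]
Inversion reverses the semi-definite order. By (\ref{wass}), therefore,
\[
d_W^2(\hat\Sigma,\Sigma)\le\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_F^2
=\langle D,\mathcal T^{-2}D\rangle
\le2\sum_{a,b}\frac{D_{ab}^2}{\lambda_a+\lambda_b}\le2\mathcal L .
\]
Finally, assign each pair $(a,b)$ to the smallest $k\in\cK$ with $k\ge\max(a,b)$.
Then $\max(a,b)\ge k/2$, and so
$\mathcal L\le\sum_{k\in\cK}\lambda_{\lceil k/2\rceil}\|[E]_k\|_F^2$. The bound on
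$\lambda_j$ and $|\cK|\le C\ell$ give the result.
\end{proof}

\section{Proof of Lemma \ref{lem:known}}\label{app:known}

Number the nodes so that parents precede children, and put $L=A^{-1}$. Let $S$ be
the sample covariance matrix with divisor $n$. Then $nS$ is the Gram matrix of $n'$
independent $\cN(0,\Sigma)$ observations, where $n'=n-1$ if we center and $n'=n$
otherwise. Write $S_{pa(i)}$ for the principal submatrix on $pa(i)$, and similarly
for other matrices. Put $\delta_i=(\hat\beta_i-\beta_i)/\sigma_i$ and
$s_i=\hat\sigma_i/\sigma_i$. Given the observations at the nodes before $i$,
\[
\delta_i\sim\cN\big(0,(nS_{pa(i)})^{-1}\big),\qquad ns_i^2\sim\chi^2_{n'-|pa(i)|}.
\]
In particular $\E s_i^2\le1$ and $\E(s_i-1)^2\le Cq/n$.

Let $\Omega$ be the event that $S_{pa(i)}\succeq\Sigma_{pa(i)}/2$ for all $i$. For
$n\ge C(q+\ell)$ it has probability at least $1-(np)^{-2}$
\cite[Th.~4.6.1]{Ver18}. Replace $\delta_i$ by zero whenever the inequality for $i$
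fails. This decision depends only on earlier nodes. Let $\Delta$ be the strictly
lower triangular matrix with these rows, and define lower triangular matrices
$\tilde L$ and $R$ by
\[
R=A\tilde L=\Delta\tilde L+\mathrm{diag}(s_1,\dots,s_p).
\]
On $\Omega$ this is the fitted system of regressions, so
$\tilde\Sigma=\tilde L\tilde L^T$ equals $\hat\Sigma_G$ there.

The $i$th row $N_i$ of $\Delta\tilde L$ is supported on the indices below $i$. Given
the earlier nodes, it has mean zero and expected squared norm at most
$(2/n)\tr(\Sigma_{pa(i)}^{-1}\tilde\Sigma_{pa(i)})$. Distinct rows of $R$ are thus
orthogonal in expectation, and so are distinct rows of $R-I$. Let $w_i$ be the
expected squared norm of the $i$th row of $R$. Then
$\E\tilde\Sigma=L\,\mathrm{diag}(w)L^T$, and hence
$\E\tilde\Sigma_{pa(i)}\preceq(\max_{j<i}w_j)\Sigma_{pa(i)}$. Consequently
\[
w_i=\E s_i^2+\E\|N_i\|^2\le1+\frac{2q}{n}\max_{j<i}w_j .
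\]
For $n\ge4q$, induction gives $w_i\le2$ and $\E\|N_i\|^2\le4q/n$. As
$\tilde L-L=L(R-I)$,
\[
\E\|\tilde L-L\|_F^2=\sum_i\|Le_i\|^2\big(\E\|N_i\|^2+\E(s_i-1)^2\big)
\le\frac{Cq\tr\Sigma}{n}.
\]
The first claim follows from (\ref{wass}).

For the second claim, constants may depend on $q$ and $v$. With probability at least
$1-(np)^{-2}$, all entries of $S-\Sigma$ are at most $C\sqrt{\ell/n}$. Each row of
$A$ is a smooth function of a principal submatrix of $\Sigma$ of size at most $q+1$,
whose eigenvalues lie in $[1/v,(q+1)v]$. Hence the entries of $\hat A-A$ are at most
$C\sqrt{\ell/n}$. The degrees are bounded, so by (A3)
\[
\|\hat A-A\|\le C\sqrt{\ell/n}\le\tfrac12\kappa^{-1/2}.
\]
The smallest singular value of $A$ is at least $\kappa^{-1/2}$. Therefore
$\|\hat\Sigma_G\|\le4\kappa$.\hfill$\Box$

\end{document}
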